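# Large Reward Offsets Collapse End-to-End Learned Models onto a Single State

Claude

*Autonomous unpublished manuscript*

## Abstract

End-to-end model-based methods fit values by training the rewards and transitions of a latent Markov chain. Existing theory explains their speed through a preconditioner that quickly removes errors shared by all states, such as a reward offset. That preconditioner depends on the learned transitions, and we ask what the offset does to them. We consider gradient flow with $n$ tabular states and a generic, moderately balanced sampling distribution. We prove that, from almost every initialization, a large offset makes all transitions point to one absorbing state, which does not depend on the values being fitted. We then compute the leading term of the training time. The implicit parameterization becomes slower than the explicit one by a factor of order $n$, the largest order that any sequence of latent chains could cause. There is no slowdown if the transitions are frozen at the uniform chain. Finally, in a symmetric example, we show that collapse sets in at offsets of order $\sqrt n\log n$.

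## 1 Introduction

Value iteration networks [10] and related methods train a latent model only through the values it predicts. Many models predict the same values [2], so the optimizer chooses among them. This choice has been examined empirically [3], and Nikishin et al. [9] report an example in which the learned model is deterministic.

Gehring, Kawaguchi, Huang and Kaelbling [1] introduced a tractable version of these methods, in which the weights of a linear estimator are the values of a learned Markov reward chain. They showed that gradient flow on the model is a preconditioned gradient flow on the weights, and that it converges globally. The preconditioner is large along the all-ones direction. They concluded that the method is favored when the residuals are similar across states, and illustrated this by adding a constant offset to the rewards. Their analysis holds for whichever chain is current and does not follow the chain itself. We ask which chain a large offset produces, and whether the advantage survives.

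The closest result we know concerns attention. Varre, Rofin and Flammarion [11] study a trainable matrix multiplied by a softmax vector. Starting from uniform logits, they prove that the softmax becomes one-hot under the logistic loss, and they extend this to several rows. Under the square loss they find partial polarization. Their proofs use the fact that the order of the coordinates is preserved. Here the values compared by each softmax depend on all the other softmaxes through a Bellman equation, and we allow arbitrary initial logits, so we need a different argument. We must also show that the collapse survives a second phase of training, in which one of the rewards reverses direction.

We first show that, in the large-offset limit, the chain collapses onto one state from almost every initialization. We then show that it stays collapsed and derive the training time, which reverses the comparison suggested by [1]. Last, we determine how large the offset must be in a symmetric example.

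## 2 Framework

### 2.1 Tabular value estimation

There are $n\ge2$ states with one-hot features. State $i$ makes up a fraction $d_i>0$ of the data and has mean target $y_i+c$. With $\Sigma=\operatorname{diag}(d)$, the square loss is, up to a constant,

$$L(\theta)=\tfrac12\sum_i d_i(\theta_i-y_i-c)^2 .$$

We call $c$ the *offset*. In a continuing task with discount $\gamma$, it results from adding $(1-\gamma)c$ to every reward. We take $c\ge0$, as negative offsets are symmetric.

The *training time* $T(c)$ is the first time at which $L\le1$. Under the explicit parameterization, $\dot\theta=-\nabla L(\theta)$, we have

$$T_{\rm exp}(c)=d_{\min}^{-1}\log c+O(1)\qquad(c\to\infty).\tag{1}$$

### 2.2 Implicit parameterization

Following [1], fix an internal discount $\eta\in(0,1)$. The parameters are rewards $w\in\mathbb R^n$ and logits $F\in\mathbb R^{n\times n}$. Let $Q$ be the row-wise softmax of $F$, and set

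$$A=I-\eta Q,\qquad \theta=A^{-1}w,\qquad G_{kj}=Q_{kj}\big(\theta_j-(Q\theta)_k\big).$$

Since $\partial\theta/\partial F_{kj}=\eta G_{kj}A^{-1}e_k$, gradient flow on $(w,F)$ is

$$\dot w=A^{-\top}\Sigma(y+c\mathbf 1-\theta),\qquad \dot F_{kj}=\eta\,\dot w_k\,G_{kj}.\tag{2}$$

As in [1, Theorem 1], this gives

$$\dot\theta=-P\nabla L(\theta),\qquad P=A^{-1}(I+\eta^2D)A^{-\top},\qquad D=\operatorname{diag}\Big(\sum\nolimits_jG_{kj}^2\Big).$$

Every stochastic matrix has $\|Q\|_2\le\sqrt n$, so $P\succeq(1+\eta\sqrt n)^{-2}I$. The residual therefore decays at rate at least $\lambda_0=d_{\min}(1+\eta\sqrt n)^{-2}$, the parameters converge, and

$$T_{\rm imp}(c)\le(1+\eta\sqrt n)^2\,T_{\rm exp}(c)+O(1).\tag{3}$$

If $Q$ is frozen at the uniform chain and only $w$ is trained, the preconditioner is $A^{-1}A^{-\top}\succeq I$. The training time is then at most $T_{\rm exp}(c)+O(1)$.

### 2.3 The offset flow

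Let $\mu=\mu(Q)=A^{-\top}d$ be the discounted occupancy of the latent chain started from $d$. In the time $s=ct$, the solution of (2) converges on bounded intervals, as $c\to\infty$, to the solution of

$$\frac{dw}{ds}=\mu,\qquad \frac{dF_{kj}}{ds}=\eta\,\mu_kG_{kj}.\tag{4}$$

We call (4) the *offset flow*. It is gradient ascent on $J=d^\top\theta=\mu^\top w$, and it does not involve $y$. States that are visited more gain reward faster, and states of higher value attract more transitions.

## 3 Dynamics of gradient descent

We say that an initialization *selects the hub* $h$ if $Q(s)\to\mathbf 1e_h^\top$ under the offset flow. In this limit every state moves to $h$, and $h$ is absorbing. To show that a hub is selected, we exclude exact ties.

**Assumption 1.** *For every deterministic transition matrix $Q$, the entries of $\mu(Q)$ are distinct.*

This removes finitely many hyperplanes, so it holds for almost every $d$.

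**Theorem 1.** *Under Assumption 1, Lebesgue-almost every initialization $(w,F)$ selects a hub.*

All proofs are in the appendix. The main difficulty is to rule out several states that share the transitions forever. Such trajectories diverge, so the usual saddle-avoidance theorem [4] does not apply. We use a volume estimate instead.

### 3.1 Properties of the collapsed model

Theorem 1 describes times of order $1/c$, during which the relative change in the loss is negligible. Later, the value of the hub overshoots its target and its reward must decrease. By (2), this drives the transitions of the hub backwards. The next assumption ensures that the reversal does not undo the collapse.

**Assumption 2.** *The sampling weights satisfy $d_{\max}/d_{\min}\le1/(1-\eta)$.*

Let $\lambda_h$ be the unique solution in $(0,\min_{j\ne h}d_j)$ of

$$\lambda\Big[(1-\eta)^2+\eta^2\sum_{j\ne h}\frac{d_j}{d_j-\lambda}\Big]=d_h.\tag{5}$$

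**Theorem 2.** *Suppose Assumption 2 holds. Fix $y$ and an initialization that selects the hub $h$. There is a constant $C$ such that, for all sufficiently large $c$, the flow (2) satisfies*

$$1-Q_{kh}(t)\le\frac{C}{c^2\min(t,1)^2}\qquad\text{for all }k\text{ and all }t>0.$$

*Moreover, $T_{\rm imp}(c)=\lambda_h^{-1}\log c+O(1)$.*

The final transitions are thus within $O(c^{-2})$ of a chain that does not depend on $y$. Combining the two theorems compares the parameterizations.

**Corollary 1.** *Under Assumptions 1 and 2, for almost every initialization and every $y$,*

$$\frac{d_{\min}}{d_{\max}}\,\eta^2(n-1)\;\le\;\lim_{c\to\infty}\frac{T_{\rm imp}(c)}{T_{\rm exp}(c)}\;\le\;(1+\eta\sqrt n)^2 .$$

For fixed $\eta$, both bounds are of order $n$. With $n=100$, $\eta=0.95$ and $d_{\max}/d_{\min}\le1.1$, the limit lies between 81 and 111. The upper bound holds however the chain evolves. So for nearly uniform data and large $n$, training finds a chain that is nearly as slow as possible.

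The source of the slowdown is simple. Once every state leads to $h$, lowering the value of $h$ alone requires a compensating change in all $n-1$ other rewards. Rescaling time does not remove the difficulty, because the problem also becomes ill-conditioned.

**Corollary 2.** *In the setting of Theorem 2, consider the Hessian of the loss in $(w,F)$ at the end of training. As $c\to\infty$, the ratio of its largest to its smallest nonzero eigenvalue converges to a limit of at least $\eta^4n(n-1)/(1-\eta)$. Under the explicit parameterization this ratio is at most $1/(1-\eta)$.*

### 3.2 Conditions for collapse

The preceding results let $c\to\infty$ with everything else fixed. For a symmetric problem we can say how the required offset grows with $n$. This example has uniform $d$, which Assumption 1 excludes.

**Theorem 3.** *Let $d$ be uniform, $y=0$, $w(0)=e_1$ and $F(0)=0$. There are constants $K_1,K_2,n_0>0$, depending only on $\eta$, such that the following hold for $n\ge n_0$.*

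1. *If $c\le K_1\sqrt n\log n$, then at all times $|nQ_{kj}-1|\le n^{-1/4}$ for all $k,j$, and $\lambda_{\min}(P)\ge1-2n^{-1/4}$.*
2. *If $c\ge K_2\sqrt n\log n$, then at the end of training $Q_{k1}\ge1/2$ for all $k\ne1$, and $\lambda_{\min}(P)\le4/(\eta^2(n-1))$.*

Below this scale the transitions barely move, and the acceleration along $\mathbf 1$ found in [1] costs almost nothing in other directions. Above it, learning the transitions makes one direction slower by a factor of order $n$.

## 4 Conclusion

A large common residual accelerates the first steps of end-to-end training, as shown in [1]. We showed that it also collapses the latent chain, after which convergence is slower than explicit training by a factor of order $n$. This gives a reason to center rewards [8] that is specific to learned models.

Our results concern gradient flow with one-hot features and one latent action. We have not analyzed finite step sizes or run experiments. Outside Theorem 3, we give no bound on the offset needed for collapse.

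## References

[1] C. Gehring, K. Kawaguchi, J. Huang, L. P. Kaelbling. Understanding end-to-end model-based reinforcement learning methods as implicit parameterization. NeurIPS, 2021.

[2] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.

[3] J. He et al. What model does MuZero learn? arXiv:2306.00840.

[4] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[5] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[6] J. Mei, Y. Gao, B. Dai, C. Szepesvári, D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. ICML, 2021.

[7] A. Katok, B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.

[8] A. Naik, Y. Wan, M. Tomar, R. S. Sutton. Reward centering. Reinforcement Learning Conference, 2024.

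[9] E. Nikishin, R. Abachi, R. Agarwal, P.-L. Bacon. Control-oriented model-based reinforcement learning with implicit differentiation. arXiv:2106.03273.

[10] A. Tamar, Y. Wu, G. Thomas, S. Levine, P. Abbeel. Value iteration networks. NeurIPS, 2016.

[11] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

# A Proofs of theoretical results

We write $\epsilon=1-\eta$. The letters $C$ and $\kappa$ denote positive constants that may change between lines. They never depend on time or on $c$.

Both (2) and (4) conserve the row sums of $F$. Shifting a row by a constant does not affect the vector field, so along any one trajectory we may take these sums to be zero. As in [11], we use the variables $x_{kj}=e^{-F_{kj}}$. With $Z_k=\sum_j1/x_{kj}$, both flows satisfy

$$\prod_jx_{kj}=1,\qquad Z_k\ge n,\qquad Q_{kj}=\frac1{x_{kj}Z_k},\qquad \dot x_{kj}=-\frac{\eta\,\dot w_k\,(\theta_j-(Q\theta)_k)}{Z_k}.\tag{6}$$

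## A.1 Proof of Theorem 1

In this section dots denote $d/ds$ along (4). Since $\mu=d+\eta Q^\top\mu$, we have $\mu\ge d$ entrywise and $\sum_k\mu_k=1/\epsilon$. In particular, solutions exist for all $s\ge0$, and $\|G\|\asymp\|\nabla_FJ\|=\|\dot F\|$. The three lemmas below do not use Assumption 1.

**Lemma 1.** *Along every trajectory, $w/s\to\mu^*$ and $\theta/s\to\theta^*$, where $(\mu^*,\theta^*)$ belongs to a finite set depending only on $d$ and $\eta$. The two vectors have the same set $H$ of maximizing indices. For every $k$ and every $j\notin H$, we have $x_{kj}\to\infty$, $Q_{kj}\to0$ and $\int_0^\infty Q_{kj}\,ds<\infty$.*

*Proof.* We begin with a normalized-margin argument in the style of [5]. Let $R=\|w\|$, which is of order $s$ for large $s$. From $\dot R=J/R$ and $\dot J=\|\mu\|^2+\|\dot F\|^2$ we get

$$\ddot R=\frac{\|\mu-\dot R\,w/R\|^2+\|\dot F\|^2}{R}.$$

As $\dot R$ is bounded, it converges and the right side is integrable. Also $\dot R-R/s\to0$. Hence

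$$\int_S^{2S}\big(\|\mu-w/s\|+\|\dot F\|^2\big)\frac{ds}s\to0\qquad(S\to\infty).\tag{7}$$

We have $s\frac d{ds}(w/s)=\mu-w/s$ and $s\frac d{ds}(\theta/s)=A^{-1}(\mu-w/s)+O(\|\dot F\|^2)$. So the variation of the bounded curve $(w/s,\theta/s)$ on $[S,2S]$ tends to zero.

Let $(\mu^*,\theta^*)$ be a limit point of this curve. By (7), it is also approached along times at which $\mu-w/s\to0$ and $G\to0$. Passing to a subsequence gives a stochastic matrix $Q^*$ such that

$$\mu^*=\mu(Q^*),\qquad\theta^*=\mu^*+\eta Q^*\theta^*,$$

and $\theta^*$ is constant on the support of each row of $Q^*$.

Suppose $(\mu',\theta',Q')$ also has these properties, and $Q'$ has the same support as $Q^*$. Then $Q'\theta^*=Q^*\theta^*$, so $\theta^*=(I-\eta Q')^{-1}\mu^*$. Therefore $\langle\mu',\mu^*\rangle=d^\top\theta^*=\|\mu^*\|^2$. By symmetry this also equals $\|\mu'\|^2$. So $\mu'=\mu^*$, and then $\theta'=\theta^*$. There are finitely many supports and the limit set is connected, so the curve converges.

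Let $H=\arg\max\theta^*$. Define $\tau_k$ by $\tau_k(0)=1$ and $\dot\tau_k=(1+s)/Z_k$, so that $\tau_k\le(1+s)^2$. By (6), $x_{kj}\le C\tau_k$ for all $j$, and hence

$$Z_k=\sum_j\prod_{l\ne j}x_{kl}\le C\tau_k^{n-1}.$$

This forces $\tau_k\to\infty$. For $j\notin H$ and $i\in H$, (6) gives $\dot x_{kj}-\dot x_{ki}\ge\kappa\dot\tau_k$ for large $s$. So eventually $x_{kj}\ge\kappa\tau_k$, and

$$Q_{kj}\le\frac C{\tau_kZ_k}=\frac{C}{1+s}\,\frac{d}{ds}\log\tau_k .$$

This tends to zero, and integration by parts shows that it is integrable. Finally, $\theta=w+\eta Q\theta$ gives $\theta^*=\mu^*+\eta(\max\theta^*)\mathbf 1$, so $H=\arg\max\mu^*$. ∎

**Lemma 2.** *Along every trajectory, $E(s)=\int_0^s(\|\mu-\mu^*\|^2+\|\dot F\|^2)$ is bounded.*

*Proof.* The vector $\mu-d=\eta Q^\top\mu$ is nonnegative with total mass $\eta/\epsilon$. Its mass outside $H$ is integrable by Lemma 1. Thus

$$\langle\mu^*,\mu\rangle=\langle\mu^*,d\rangle+(\eta/\epsilon)\max\mu^*-\xi(s),$$

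with $\xi\ge0$ integrable. The time average of $\mu$ tends to $\mu^*$, so the constant on the right equals $\|\mu^*\|^2$. That is, $\langle\mu^*,\mu-\mu^*\rangle=-\xi$.

Let $u=w-s\mu^*$ and $\tilde J=J-\langle\mu^*,w\rangle$. Then

$$\frac{d\tilde J}{ds}=\dot E-\xi,\qquad\langle u,\dot u\rangle=\tilde J+s\xi\ge E-C.$$

Suppose $E$ is unbounded, and put $Y=E-C$ and $U=\|u\|$. For large $s$ we have $U\dot U\ge Y>0$ and $\dot Y\ge\dot U^2\ge Y\dot U/U$. So $Y/U$ is nondecreasing, and $\dot U\ge Y/U\ge\kappa$. This contradicts $u=o(s)$. ∎

We next record some derivative bounds. The Hessian of $J$ is

$$\nabla^2J=\begin{pmatrix}0&B\\B^\top&\nabla_F^2J\end{pmatrix},$$

where $B=\partial\mu/\partial F$ has columns $\eta\mu_kQ_{kj}A^{-\top}(e_j-Q^\top e_k)$. The matrix $B$ is bounded and Lipschitz in $F$. It extends continuously to all stochastic $Q$, and vanishes exactly at the deterministic ones. Also,

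$$\frac{\partial G_{kj}}{\partial F_{lm}}=\delta_{kl}\big[(\delta_{jm}-Q_{km})G_{kj}-Q_{kj}G_{km}\big]+\eta\,Q_{kj}(e_j-Q^\top e_k)^\top A^{-1}e_l\,G_{lm}.$$

Every term contains an entry of $G$. This gives the non-uniform smoothness bound of [6], uniformly in $w$:

$$\|\nabla_F^2J\|\le C\|\nabla_FJ\|.\tag{8}$$

Along a trajectory it follows that $\|\ddot F\|\le C(1+\|\dot F\|^2)$. By Lemma 2, $\dot F$ is uniformly continuous and square integrable. The same holds for $\mu-\mu^*$, since $\dot\mu=B\dot F$. Hence

$$\dot F\to0,\qquad\mu\to\mu^*.\tag{9}$$

**Lemma 3.** *For almost every initialization, $\liminf_{s\to\infty}\|B\|=0$.*

*Proof.* Fix $a>0$ and one of the finitely many possible $\mu^*$. It suffices to show that the set $\mathcal E$ of initializations with this $\mu^*$ and with $\liminf\|B\|>a$ is null.

Let $\Phi_s$ be the flow map on $\mathbb R^\nu$, where $\nu=n+n^2$. Let $\beta=a/(4\nu+4)$, and let $\delta\in(0,1)$ be a small constant chosen below. For an integer $N$, let $\mathcal S_N$ be the compact set of points $z$ with $\|z\|\le N^3$ and $\|B(z)\|\ge a$ such that

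$$\|\Phi_s(z)-z-(s\mu^*,0)\|\le\delta,\qquad\|\nabla_FJ(\Phi_s(z))\|\le\delta\qquad(0\le s\le N).$$

*The set $\mathcal S_N$ has small volume.* We use an invariant-cone argument, a standard device in hyperbolic dynamics [7]. Cover $\mathcal S_N$ by $O(N^{3\nu})$ cubes of diameter $\delta$. In one such cube, fix $z_0\in\mathcal S_N$, and let $M$ be $\nabla^2J(z_0)$ with its lower right block replaced by zero. The top eigenvalue of $M$ is $\|B(z_0)\|\ge a$. By the pigeonhole principle, some $\alpha\in[a/2,a]$ is at distance at least $\beta$ from the spectrum of $M$.

Take $z,z'\in\mathcal S_N$ in this cube, and set $v=\Phi_s(z)-\Phi_s(z')$. Then $\|v\|\le3\delta$ on $[0,N]$. On the segment joining $\Phi_s(z)$ and $\Phi_s(z')$, the bound on $B$, (8) and Grönwall's inequality give $\|\nabla_FJ\|\le C\delta$. The logits on this segment are within $2\delta$ of those of $z_0$. Therefore

$$\dot v=(M+\mathcal R(s))v,\qquad\|\mathcal R(s)\|\le C\delta,$$

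with $C$ depending only on $d$ and $\eta$. Choose $\delta$ so that $C\delta\le\beta$. Then $\psi=v^\top(M-\alpha I)v$ satisfies

$$\dot\psi=2\alpha\psi+2\|(M-\alpha I)v\|^2+2\langle(M-\alpha I)v,\mathcal Rv\rangle\ge2\alpha\psi .$$

If $z-z'$ is parallel to a fixed top eigenvector of $M$, then $\psi(0)\ge\beta\|z-z'\|^2$. Since $\psi(N)\le C$, we get $\|z-z'\|\le Ce^{-aN/2}$. Applying Fubini's theorem in each cube gives

$$\operatorname{vol}(\mathcal S_N)\le CN^{3\nu}e^{-aN/2}.$$

*Trajectories from $\mathcal E$ visit $\mathcal S_N$.* Let $z\in\mathcal E$. On one of the $N$ intervals $[iN,(i+1)N]$ with $N\le i<2N$, the increment of $E$ is at most $(E(\infty)-E(N^2))/N$. By Cauchy–Schwarz, the curve $(w-s\mu^*,F)$ has length $o(1)$ on that interval. Together with (9) and $\|\Phi_{iN}(z)\|=O(N^2)$, this shows that $\Phi_{iN}(z)\in\mathcal S_N$ for all large $N$.

By Liouville's formula, (8) and Lemma 2, the Jacobian determinant satisfies

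$$\big|\log\det\Phi_{iN}'(z)\big|\le C\int_0^{2N^2}\|\dot F\|\,ds=o(N).$$

So for all large $N$, the point $z$ lies in

$$\mathcal T_N=\bigcup_{N\le i<2N}\big\{z:\ \Phi_{iN}(z)\in\mathcal S_N,\ \det\Phi_{iN}'(z)\ge e^{-aN/4}\big\}.$$

Flow maps are injective, so $\operatorname{vol}(\mathcal T_N)\le Ne^{aN/4}\operatorname{vol}(\mathcal S_N)$. This is summable in $N$, and $\mathcal E$ is null by the Borel–Cantelli lemma. ∎

*Proof of Theorem 1.* By Lemma 3, almost every trajectory has a deterministic matrix $Q^*$ as a limit point of $Q(s)$. By (9), $\mu^*=\mu(Q^*)$. Assumption 1 makes $H$ a singleton $\{h\}$, and Lemma 1 gives $Q\to\mathbf 1e_h^\top$. ∎

## A.2 Proof of Theorem 2

Dots now denote $d/dt$. The indices $j,l$ range over the states other than $h$, and $\bar t=\min(t,1)$.

We first study training with the chain frozen at the hub. Define

$$A_h=I-\eta\mathbf 1e_h^\top,\qquad P_h=A_h^{-1}A_h^{-\top},\qquad\rho(t)=e^{-tP_h\Sigma}\mathbf 1 .$$

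In units of $c$, the residual is $\rho$, the values are $\vartheta=\mathbf 1-\rho$, and the rewards are $\omega=A_h\vartheta$. The value gaps are $g_j=\vartheta_h-\vartheta_j$. The following quantity will bound from below the net push of row $k$ towards the hub:

$$I_k(t)=\int_0^t\min_j\big(\dot\omega_k\,g_j\big)\,dt'.$$

**Lemma 4.** *Under Assumption 2, $\lambda_h$ is the least eigenvalue of $P_h\Sigma$, and $\rho_j(t)\ge\kappa e^{-\lambda_ht}$. Moreover $\dot g_j(0)>0$, and $I_k(t)\ge\kappa\bar t^{\,2}$ for every state $k$ and all $t\ge0$.*

*Proof.* The eigenvalues are positive and solve $\Sigma x=\lambda A_h^\top A_hx$. For $\lambda<\min_jd_j$, row $j$ gives $x_j=-\eta\lambda x_h/(d_j-\lambda)$, and row $h$ then reduces to (5). This identifies the least eigenvalue.

*Solving the linear system.* Let $v=\dot\vartheta_h$. We have $\omega_h=\epsilon\vartheta_h$ and

$$g_j=\epsilon\vartheta_h-\omega_j,\qquad\rho_j=1-\eta\vartheta_h-\omega_j,\qquad\dot\omega_j=d_j\rho_j,\qquad\epsilon^2v=d_h\rho_h+\eta\sum_jd_j\rho_j.\tag{10}$$

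Put $\phi(z)=\sum_jd_j/(z+d_j)$ and $\Xi(z)=d_h+\epsilon^2z+\eta^2z\phi(z)$. Taking Laplace transforms in (10) gives

$$\hat\rho_j=\frac{\epsilon(\epsilon z+d_h)}{(z+d_j)\,\Xi},\qquad\hat\rho_h=\frac{\epsilon(\epsilon-\eta\phi)}{\Xi},\qquad\eta\hat v=1-\frac{\epsilon(\epsilon z+d_h)}{\Xi}.$$

On each real interval determined by its poles, $\Xi$ increases from $-\infty$ to $\infty$ with positive derivative. By counting degrees, these intervals contain all its zeros. There are at least two zeros, all negative, and the largest is $-\lambda_h$. The residues of $1/\Xi$ are positive.

So $1/\Xi$ is the transform of a positive combination $f$ of decaying exponentials, with $f(0)=\epsilon^{-2}$. The ratio $-\dot f/f$ decreases strictly to $\lambda_h$. Writing $f_j(t)=\int_0^te^{-d_j(t-t')}f(t')\,dt'$, we obtain

$$\begin{aligned}\rho_j&=\epsilon^2f+\epsilon(d_h-\epsilon d_j)f_j,\\ g_j&=\epsilon(d_h-\epsilon d_j)f_j+\epsilon\eta\sum_ld_lf_l,\\ \eta v&=-\epsilon(\epsilon\dot f+d_hf).\end{aligned}\tag{11}$$

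Assumption 2 gives $d_h\ge\epsilon d_j$. Hence $\rho_j\ge\epsilon^2f\ge\kappa e^{-\lambda_ht}$, $\dot g_j(0)>0$, and $g_j>0$ for $t>0$. As $\dot\omega(0)=A_h^{-\top}d>0$, each $I_k$ satisfies $I_k(t)\sim\iota_kt^2$ as $t\to0$, where

$$\iota_k=\tfrac12\,\dot\omega_k(0)\min_j\dot g_j(0)>0.$$

For $k\ne h$ the function $I_k$ is increasing, which proves the claim for these rows.

*The row of the hub.* By (11), $v/f$ is strictly decreasing. It starts positive and has a negative limit, because $\epsilon\lambda_h<\epsilon d_j\le d_h$. So $\vartheta_h$ rises from $0$ to a maximum $X>1$ at some time $t_*$, and then falls to $1$. Thus $I_h$ rises and then falls, and it suffices to show that $I_h(\infty)>0$.

Let $a=\max_j\omega_j(t_*)/X$. Since $g_j(t_*)>0$ and $\rho_j(t_*)>0$,

$$0<a<\epsilon,\qquad(a+\eta)X<1.\tag{12}$$

For $t<t_*$ we have $-\dot f/f>d_h/\epsilon\ge d_j$. So $e^{d_jt}f$ decreases and $f_j/f$ increases. By (11), $\dot\omega_j/v=d_j(\rho_j/f)/(v/f)$ increases. Thus $\omega_j$ is a convex function of $\vartheta_h$ on this interval, vanishing at $0$. It follows that $\omega_j\le a\vartheta_h$, and so $g_j\ge(\epsilon-a)\vartheta_h$.

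Next, $\omega_j\ge\epsilon\omega_l$ at all times. Indeed, the difference $\omega_j-\epsilon\omega_l$ starts at zero. Wherever it is negative we have $\omega_j<\omega_l$, hence $\rho_j>\rho_l$, and its derivative $d_j\rho_j-\epsilon d_l\rho_l$ is positive. As $\omega_j$ is increasing, for $t\ge t_*$ we get $\omega_j\ge\epsilon aX$, and so $g_j\le\epsilon(\vartheta_h-aX)$.

Using $\vartheta_h$ as the variable of integration in each phase,

$$\frac{I_h(\infty)}\epsilon\ge\int_0^X(\epsilon-a)x\,dx-\int_1^X\epsilon(x-aX)\,dx=\frac{\epsilon-a-(X-1)\big(a+(2\eta-1)aX\big)}2 .$$

By (12), $aX<1$, so $(2\eta-1)aX<\eta$. Also by (12), $(X-1)(a+\eta)<\epsilon-a$. The right side is therefore positive. ∎

*Proof of Theorem 2.* We construct a potential for each row and show that it stays large.

*A potential for each row.* Let $b_{kj}=x_{kj}-x_{kh}$. When these numbers are all positive, define

$$\Psi_k=\int_0^{\min_jb_{kj}}\prod_j(b_{kj}-u)\,du,$$

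and otherwise set $\Psi_k=0$. This function of $(b_{kj})_j$ is continuous, and is $C^1$ where positive. There its partial derivatives are nonnegative and sum to $\prod_jb_{kj}$. By (6),

$$Q_{kj}\le\frac{x_{kh}}{x_{kj}}\le\frac1{b_{kj}\prod_lb_{kl}}\le\frac1{\Psi_k}.\tag{13}$$

Let $\pi_{kj}=Z_k^{-1}\,\partial\Psi_k/\partial b_{kj}\ge0$. Again by (6), along either flow,

$$\dot\Psi_k=\eta\sum_j\pi_{kj}\,\dot w_k(\theta_h-\theta_j),\qquad\sum_j\pi_{kj}=Q_{kh}\prod_j\Big(1-\frac{x_{kh}}{x_{kj}}\Big)\in\Big[1-\frac{2n}{\Psi_k},\,1\Big].\tag{14}$$

*Leaving the offset flow.* Along the offset flow, $\mu\to\dot\omega(0)$ and $\theta/s\to P_hd=\dot\vartheta(0)$. Since $\dot g_j(0)>0$, Lemma 1 applies with $H=\{h\}$. It gives $x_{kj}\to\infty$ and $x_{kh}\to0$, so $\Psi_k\to\infty$. Then (14) yields $\liminf\Psi_k(s)/s^2\ge\eta\iota_k$.

Now consider (2). Let $r=(y+c\mathbf 1-\theta)/c$, so that $\dot r=-P\Sigma r$. Take $c\ge S\ge1$, and put $t_0=S/c$ and $\ell(t)=c\bar t$. In the rest of the proof, $o(1)$ denotes a quantity that tends to zero, uniformly in $t$, when first $c\to\infty$ and then $S\to\infty$. Constants do not depend on $S$. Convergence to the offset flow on $[0,S]$ gives

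$$\Psi_k(t_0)\ge\eta c^2I_k(t_0)-o(1)S^2,\qquad\|r(t_0)-\rho(t_0)\|=o(1)\,t_0.\tag{15}$$

By Section 2.2, $\|r(t)\|$ and $\|e^{-tP_h\Sigma}\|$ are at most $Ce^{-\lambda_0t}$. Integrating $\dot w=cA^{-\top}\Sigma r$ gives $\|\theta\|\le C\ell$ for $t\ge t_0$. So (13) implies, with $\Psi=\min_k\Psi_k$,

$$\|A-A_h\|\le\frac C\Psi,\qquad\|P-P_h\|\le C\Big(\frac1\Psi+\frac{\ell^2}{\Psi^2}\Big).\tag{16}$$

*The collapse persists.* By (15), $\Psi>\ell^{3/2}$ at $t_0$ when $S$ and $c$ are large. Let $[t_0,t_1)$ be the maximal interval on which this inequality holds. There, both norms in (16) are at most $C/S$. Variation of constants and (15) give $\|r-\rho\|\le o(1)\,te^{-\lambda_0t}$. Hence

$$\theta/c=\vartheta+o(1)\,\bar t,\qquad\dot w/c=\dot\omega+o(1)(1+t)e^{-\lambda_0t}.$$

We also have $|g_j|\le C\bar t$ and $\|\dot\omega\|\le Ce^{-\lambda_0t}$. Substituting into (14),

$$\dot\Psi_k\ge\eta c^2\big[\dot I_k-o(1)\,\bar t\,(1+t)e^{-\lambda_0t}\big].$$

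Integrating from $t_0$, and using (15) and Lemma 4, we find on $[t_0,t_1)$ that

$$\Psi_k(t)\ge\eta c^2\big[I_k(t)-o(1)\,\bar t^{\,2}\big]\ge\kappa\ell^2.$$

Since $\ell\ge S$, this exceeds $2\ell^{3/2}$ when $S$ is large. By continuity, $t_1=\infty$. For such a fixed $S$, (13) gives the claimed bound on $Q$ for $t\ge t_0$. For $t\le t_0$ the bound is trivial once the constant in the theorem is at least $S^2$.

*The training time.* For $t\ge1$, (16) now gives $\|P-P_h\|\le Cc^{-2}$. The matrix $P_h\Sigma$ is self-adjoint for the inner product defined by $\Sigma$, with least eigenvalue $\lambda_h$. So $\|r(t)\|\le Ce^{-\lambda_ht}$ on $[1,c]$. Variation of constants from time $1$ gives

$$\|r(t)-\rho(t)\|\le\big(o(1)+Ct/c^2\big)e^{-\lambda_ht}\qquad(1\le t\le c).$$

With the lower bound on $\rho_j$ from Lemma 4, this shows that $L\asymp c^2e^{-2\lambda_ht}$ on $[1,c]$. The loss is nonincreasing, so $T_{\rm imp}(c)=\lambda_h^{-1}\log c+O(1)$. ∎

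## A.3 Proof of Corollary 1 and Corollary 2

By (1) and Theorems 1 and 2, the limit in Corollary 1 equals $d_{\min}/\lambda_h$. Equation (5) gives $1/\lambda_h\ge\eta^2(n-1)/d_h$, which yields the lower bound. The upper bound is (3).

At zero loss, the nonzero eigenvalues of the Hessian in $(w,F)$ are those of $P\Sigma$. By (16), the final $P$ tends to $P_h$ as $c\to\infty$. The vector $x=e_h+(\eta/\epsilon)\mathbf 1$ satisfies $A_hx=e_h$, so

$$\lambda_{\max}(P_h\Sigma)\ge\frac{x^\top\Sigma x}{\|A_hx\|^2}\ge\frac{\eta^2}{\epsilon^2}.$$

Assumption 2 gives $d_h\le1/(n\epsilon)$, so $1/\lambda_h\ge\eta^2\epsilon\,n(n-1)$. Multiplying the two bounds proves the first claim of Corollary 2. The second holds because the explicit Hessian is $\Sigma$. ∎

## A.4 Proof of Theorem 3

Here constants depend only on $\eta$, and $n$ is large. Rescale time so that $\Sigma=I$, and let $m=n-1$. The flow is symmetric in the states $2,\dots,n$. Write

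$$p=Q_{11},\qquad q=Q_{21},\qquad\Delta=w_1-w_2,\qquad g=\theta_1-\theta_2,\qquad z=c-\theta_2 .$$

Let $\chi=1-\eta(p-q)\in[\epsilon,2]$. Inverting $A$ on vectors with this symmetry gives $g=\Delta/\chi$ and $(A^{-1})_{21}=\eta q/(\epsilon\chi)$. The flow (2) becomes

$$\begin{aligned}
\epsilon\chi\,\dot w_2&=\zeta:=(1-\eta p)z+\eta(1-p)(z-g)/m,\\
\epsilon\chi\,\dot\Delta&=\eta z\Big[nq-1+\frac{np-1}m\Big]-g\Big[\epsilon+\eta q-\frac{\eta(1-p)}m\Big],\\
\dot p&=\frac{\eta n}m\,p^2(1-p)^2g\,\dot w_1,\qquad\dot q=\frac{\eta n}m\,q^2(1-q)^2g\,\dot w_2 .
\end{aligned}\tag{17}$$

*Part 1.* Let $U=|np-1|+|nq-1|$ and $V=U+K|\Delta|/\sqrt n$, for a constant $K\ge1$. While $V\le1$, all entries of $Q$ are at most $2/n$. Then $\|A\|\le3$ and $P\succeq I/9$, so

$$|z|\le\|c\mathbf 1-\theta\|/\sqrt m\le C(c+1)e^{-t/9}.$$

By (17), at almost every such time,

$$\frac{d}{dt}|\Delta|\le C|z|U-\kappa|\Delta|,\qquad\dot U\le\frac{C(|z|+|\Delta|)\,|\Delta|}n,$$

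with constants independent of $K$. Since $|\Delta|\le\sqrt n$, a large enough $K$ absorbs the term $C\Delta^2/n$. This leaves $\dot V\le C|z|V/\sqrt n$. Hence

$$V\le Kn^{-1/2}\exp\big(C(c+1)/\sqrt n\big)\le n^{-1/4}$$

if $K_1$ is small. By continuity, this bound holds for all time. It gives $|nQ_{kj}-1|\le n^{-1/4}$ for all $k,j$. Therefore $\|A\|\le1+n^{-1/4}$ and $\lambda_{\min}(P)\ge1-2n^{-1/4}$.

*Part 2: $q$ reaches $1/2$.* Let $[0,t_1]$ be the maximal interval on which $q\le1/2$, $\Delta\ge0$ and $\max\theta\le c/2$. Since $A^{-\top}\ge I$ entrywise, all entries of $\dot w$ are at least $c/2$ there. So $\theta\ge0$, $z\in[c/2,c]$ and $p,q\ge1/n$. From (17),

$$\dot w_2\le Cc,\qquad\kappa c(nq-1)-C\Delta\le\dot\Delta\le Cc\,nq,\qquad\dot q\ge\kappa c\,q^2\Delta .$$

In particular, $\Delta$ stays positive. Also $\frac d{dt}\Delta^2\le Cn\frac d{dt}\log q$, so $\Delta\le C\sqrt{n\log n}$.

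The quantity $W=nq-1+\Delta/\sqrt n$ starts at $n^{-1/2}$ and stays below $n$. It satisfies $\dot W\ge(\kappa c/\sqrt n-C)W$. Taking $K_2\ge1$, we conclude that $ct_1\le C\sqrt n\log n$. So $\max\theta\le\max w/\epsilon\le C\sqrt n\log n$ on $[0,t_1]$. This is less than $c/2$ if $K_2$ is large. Hence $q(t_1)=1/2$, with $g>0$ and $\zeta>0$ at that time.

*Part 2: $q$ never decreases afterwards.* It suffices to show that $g$ and $\zeta$ remain positive. Otherwise, consider the first time after $t_1$ at which one of them vanishes. At that time $q\ge1/2$. They cannot both vanish, since the residual solves a linear homogeneous equation and cannot reach zero in finite time.

If $g=0$ and $\zeta>0$, then $z>0$. So (17) gives $\dot\Delta>0$, a contradiction.

If $\zeta=0$ and $g>0$, then $\dot w=\dot w_1e_1$ and $c\mathbf 1-\theta=\dot w_1A^\top e_1$. That is,

$$z-g=(1-\eta p)\,\dot w_1,\qquad z=-\eta(1-p)\,\dot w_1/m .$$

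So $\dot w_1<0$, $g\ge\epsilon|\dot w_1|$, and $z+(z-g)/m=\epsilon\dot w_1/m$. Put $\Lambda=1+\eta^2D_{11}$. Then $\dot\theta=\Lambda\dot w_1A^{-1}e_1\le0$ and $\eta g\dot p=(\Lambda-1)\dot w_1$. Differentiating $\zeta$ gives

$$\dot\zeta=-(1-\eta p)\dot\theta_2-\frac{\eta(1-p)}m\dot\theta_1-\frac{(\Lambda-1)\,\epsilon\,\dot w_1^2}{mg}\ge\Lambda|\dot w_1|\Big(\frac\eta4-\frac1m\Big)>0,$$

again a contradiction.

Thus $q\ge1/2$ at the end of training. There $\theta=c\mathbf 1$, so $D=0$ and

$$\lambda_{\min}(P)=\|A\|^{-2}\le\|Ae_1\|^{-2}\le\frac1{m\eta^2q^2}\le\frac4{\eta^2(n-1)} .\qquad∎$$
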